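# Implicit Regularization and Inconsistency of the KLIEP Iteration for Direct Importance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning under covariate shift requires the ratio of the test and training input densities, known as the *importance*. The Kullback-Leibler Importance Estimation Procedure (KLIEP) estimates it by a convex program. It comes with an iteration for solving that program: a gradient step, a projection onto a hyperplane, clipping, and rescaling. Existing theory describes the solution of the program. In this paper, we ask what the iteration returns. Its fixed points are ridge-penalized solutions, with a self-selected penalty that does not depend on the step size. For Gaussian kernels of fixed width, we prove that the iterates from the uniform start stay a positive distance from the KLIEP target as the sample grows, for every choice of step sizes and stopping rule. This happens for every misspecified importance and for an open dense set of correctly specified ones. We also determine exactly which coefficient vectors the iteration is guaranteed to match, and we show that all its fixed points are consistent when the width shrinks slowly enough.

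**Keywords**

Covariate shift, Density ratio, Implicit regularization, Inconsistency, Lindley recursion.

## 1 Introduction

Suppose that training and test inputs have different densities while the conditional law of the output is shared. A learner can compensate by weighting each training sample by the density ratio (Shimodaira, 2000). KLIEP, introduced by Sugiyama et al. (2008), is a standard method for estimating this ratio without estimating either density.

KLIEP has two parts. The *estimator* maximizes a log-likelihood over non-negative, normalized combinations of basis functions. The *iteration*, given in Figure 1(a) of that paper, is offered as a way to compute the estimator. All the convergence theorems there concern the estimator.

The iteration restores feasibility by clipping negative coefficients and rescaling the rest, which is not the Euclidean projection. One might expect the difference to disappear with small steps, a line search, or a large sample. We show that it does not. The iteration is a different statistical method, and we ask when this method is consistent.

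Our main result is a lower bound that holds simultaneously for all step-size sequences. In Example 1 of Sugiyama et al. (2008), the importance is a mixture of the kernels in the model, and the estimator converges at nearly the rate $n^{-1/2}$. On an open dense subset of that example, the iteration is not consistent at all. We complement this with two conditions under which it succeeds: sufficiently flat coefficients, or a vanishing kernel width.

## 2 The KLIEP Iteration

In this section, we write the iteration as a single map and identify its fixed points.

### 2.1 Formulation and Notation

Let $P$ and $Q$ be the test and training distributions on $\mathcal D=[0,1]^d$, and let $w=dP/dQ$. Let $P_n$ and $Q_n$ be the empirical distributions of $n$ i.i.d. samples from each. We write $Pf=\int f\,dP$.

Let $\varphi_1,\dots,\varphi_m$ be positive continuous basis functions. On $\mathbb R^m$ we use the normalized inner product and norms
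$$\langle a,a'\rangle=\frac1m\sum_\ell a_\ell a'_\ell,\qquad \|a\|^2=\langle a,a\rangle,\qquad \|a\|_1=\frac1m\sum_\ell|a_\ell| .$$
Maxima, inequalities, and the positive and negative parts in $a=a_+-a_-$ are entrywise. Put
$$w_a=\frac1m\sum_\ell a_\ell\varphi_\ell,\qquad b_\ell=Q_n\varphi_\ell,\qquad \Delta=\{a\ge0:\langle b,a\rangle=1\}.$$
The KLIEP estimator maximizes $J(a)=P_n\log w_a$ over $\Delta$. The gradient of $J$ is $g(a)_\ell=P_n(\varphi_\ell/w_a)$, and $\langle g(a),a\rangle=1$.

In the original coordinates $\alpha=a/m$, with $A_{j\ell}=\varphi_\ell(x_j^{\rm te})$, one pass of the iteration is
$$\alpha\leftarrow\alpha+\varepsilon A^\top(\mathbf 1./A\alpha),\quad \alpha\leftarrow\alpha+\frac{(1-b^\top\alpha)b}{b^\top b},\quad \alpha\leftarrow\alpha_+,\quad \alpha\leftarrow\frac{\alpha}{b^\top\alpha}.$$
Define
$$u=b/\|b\|^2,\qquad \mu(a)=\langle u,g(a)\rangle,\qquad h(a)=g(a)-\mu(a)b,$$
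so that $\langle b,h(a)\rangle=0$. After a constant is absorbed into $\varepsilon$, a pass maps $a\in\Delta$ to
$$T_\varepsilon a=\frac{(a+\varepsilon h(a))_+}{\langle b,(a+\varepsilon h(a))_+\rangle}. \tag{1}$$
The denominator is at least $1$.

A *trajectory* is any sequence $a^{t+1}=T_{\varepsilon_t}a^t$ with $a^0\in\Delta$ and $\varepsilon_t>0$. A statement about all trajectories therefore covers line searches, rules that reject non-improving steps, and step sizes chosen by an oracle. The *uniform start* is the constant vector in $\Delta$.

### 2.2 Fixed Points

**Theorem 1**

1. *Fixed points of $T_\varepsilon$ exist and do not depend on $\varepsilon$. A vector $a\in\Delta$ is fixed if and only if*
$$h(a)_+=\lambda a,\qquad\text{where }\lambda=\langle b,h(a)_+\rangle. \tag{2}$$
2. *A fixed point maximizes $J(\cdot)-\frac\lambda2\|\cdot\|^2$ over $\Delta$, with its own value of $\lambda$.*
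3. *If a maximizer $a$ of $J$ is a fixed point, then either $g(a)=b$, or $a$ is proportional to $b$ on its support.*

The proof is in Appendix A. The condition $g(a)=b$ says that all Lagrange multipliers of the sign constraints vanish. So when these constraints matter, the KLIEP solution is not a fixed point, apart from the special case in part 3.

**Remark 1** Consider a fixed basis. Suppose that the population maximizer $a_*$ has a non-zero multiplier and is not proportional to $(Q\varphi_\ell)_\ell$ on its support. The proof of part 3 shows that the population version of (2) fails at $a_*$. Both sides of (2) converge uniformly near $a_*$ to continuous limits. Hence, with probability tending to one, a fixed neighborhood of $a_*$ contains no fixed point. In this case the limit laws in Theorems 3 and 4 of Sugiyama et al. (2008) do not describe the converged iteration.

## 3 Theoretical Analyses

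In this section, we study the iteration as a statistical method. The results can be summarized as follows.

- With a fixed Gaussian width, the iteration generically misses the KLIEP target, whatever the step sizes (Theorems 2 and 3).
- It does as well as every vector in an explicit convex set, and this set cannot be enlarged (Theorem 4 and Corollary 1).
- With a vanishing width, every fixed point is consistent (Theorem 5).

### 3.1 Mathematical Preliminaries

The following is assumed throughout this section.

**Assumption 1** $P$ and $Q$ have positive continuous densities $p$ and $q$ on $\mathcal D$.

The Gaussian kernel model is $\varphi_\ell=K(\cdot,c_\ell)$, where $K(x,c)=\exp(-|x-c|^2/2\sigma^2)$. The centers $c_1,\dots,c_m$ are all the test points or a random subset of them, and $R_m$ is their empirical distribution. Asymptotic statements are for $n,m\to\infty$. We identify a function on $\mathcal D$ with its vector of values at the centers. On $\mathcal D\times\mathcal D$ we have $k_0\le K\le1$, where $k_0=e^{-d/2\sigma^2}$.

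For a finite measure $G$ on $\mathcal D$, let $w_G=\int K(\cdot,c)\,dG(c)$. This transform is *injective* on signed measures, and also on compactly supported distributions. Indeed, if $w_G$ vanishes on $\mathcal D$, it vanishes on $\mathbb R^d$ by analyticity, and the Fourier transform gives $G=0$.

Put $\bar b(c)=QK(\cdot,c)$ and
$$\mathcal M=\Big\{G\ge0:\int\bar b\,dG=1\Big\},\qquad \mathcal G=\{G\ge0:1\le G(\mathcal D)\le1/k_0\}.$$
Both sets are weakly compact. The set $\mathcal G$ contains $\mathcal M$ and every measure $aR_m$ with $a\in\Delta$.

Let $F$ maximize $P\log w_G$ over $\mathcal M$. It is unique by strict concavity and injectivity. We call $w_*=w_F$ the *KLIEP target*, and call the model *correctly specified* if $w_*=w$. Define
$$\psi(c)=\operatorname{dist}(c,\operatorname{supp}F)^2,\qquad \rho(G)=\int\psi\,dG,\qquad\rho(a)=\rho(aR_m)=\langle\psi,a\rangle .$$
Thus $\rho$ measures the mass placed away from the support of $F$. With $W$ the 1-Wasserstein distance, let
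$$\delta=W(P_n,P)+W(Q_n,Q)+W(R_m,P).$$
This tends to zero in probability.

Our main tool is that (1), once its normalization is undone, is the recursion of Lindley (1952) in each coordinate.

**Lemma 1** *For every trajectory and every $t\ge1$, there are $\theta_0,\dots,\theta_{t-1}\in(0,1]$ such that the sums*
$$S_r=\sum_{s=r}^{t-1}\theta_s\varepsilon_s h(a^s)$$
*satisfy, for all $r<t$,*
$$a^t=\max(\theta_ra^r+S_r,\ S_{r+1},\dots,S_{t-1},\ 0). \tag{3}$$
*In the Gaussian kernel model it follows that*
$$a^t\ge(S_r)_+,\qquad \|a^t-a^r\|_1\le(1+1/k_0)\max_{r\le s<t}\|S_s\|_\infty. \tag{4}$$

The proof is in Appendix A.

### 3.2 Fixed Kernel Width

**Assumption 2** Either the model is misspecified, or it is correctly specified and $F$ has finite support.

**Theorem 2** *Under Assumption 2, there is a constant $C=C(P,Q,\sigma)$ with the following property. For arbitrary training points, test points and centers in $\mathcal D$, every trajectory satisfies*
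$$\rho(a^0)\le C\big(\rho(a^t)+\delta\big)\qquad\text{for all }t.$$

In other words, up to sampling error, no step-size rule can reduce the misplaced mass of its starting point by more than a bounded factor.

The mechanism is visible in (4). The current iterate dominates the positive part of each accumulated gradient $S_r$. These sums are smooth and have weighted mean zero, so their positive parts cannot concentrate on the null set $\operatorname{supp}F$. If $\rho(a^t)$ is small, all the sums must be small, and the trajectory has hardly moved.

**Theorem 3** *Fix $\sigma$.*

1. *Any maximizers $\hat a$ of $J$ satisfy $Q|w_{\hat a}-w_*|\to0$ in probability.*
2. *Under Assumption 2, for every $M$ there is $\eta>0$ such that, with probability tending to one, every trajectory with $\|a^0\|\le M$ satisfies*
$$\inf_{t\ge0}Q|w_{a^t}-w_*|\ge\eta. \tag{5}$$
*On the same event, if such a trajectory converges to a fixed point, the limit has at least $\eta m$ non-zero coefficients.*
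3. *Fix $Q$. There is a weakly open and dense set of $F\in\mathcal M$ with the following property. When $w=w_F$, there is $\eta>0$ such that, with probability tending to one, (5) holds for all trajectories from the uniform start.*

Both theorems are proved in Appendix B. Part 1 is standard and is included for contrast. The uniform start has $\|a^0\|\le1/k_0$, so part 2 covers it.

**Remark 2** Selecting the width from a fixed finite grid does not help. A finite mixture of kernels of width $\sigma$ is misspecified at every other width. Otherwise, by injectivity, one compactly supported measure would be a multiple of a Gaussian convolution of another. For such an importance, every selection rule is therefore inconsistent from the uniform start. This includes likelihood cross validation.

### 3.3 What the Iteration Guarantees

The next theorem holds for any positive basis. Define the convex set
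$$\mathcal B=\{\beta\in\Delta:\ \langle a-\nu,\beta-a\rangle\le0\text{ for all }a,\nu\in\Delta\text{ with disjoint supports}\}.$$
It depends on the problem only through $b$.

**Theorem 4**

1. *Let $g$ be $L$-Lipschitz on $\Delta$ and let $\varepsilon_s\le1/L$. For every $\beta\in\mathcal B$,*
$$\max_{1\le s\le t}J(a^s)\ge J(\beta)-\frac{\|a^0-\beta\|^2}{2\sum_{s<t}\varepsilon_s}.$$
*In particular, every fixed point $a$ satisfies $J(a)\ge\max_{\mathcal B}J$.*
2. *For every $\beta\in\Delta\setminus\mathcal B$, there is a problem with the same $b$ in which all trajectories with $\sum_s\varepsilon_s=\infty$ converge to a fixed point $a$ with $J(a)<J(\beta)$.*
3. *A vector $\beta\in\Delta$ belongs to $\mathcal B$ if*
$$\|\beta-u\|^2\le4\min_\ell\beta_\ell/b_\ell .$$
*No constant larger than $4$ works for all $m$.*

If the true mixing density is flat in this sense, the rate proved by Sugiyama et al. (2008) for the estimator also holds for the fixed points.

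**Corollary 1** *Fix $\sigma$ and let $m=n$. Suppose that $w=w_F$, where $dF=\beta\,dP$ with $\beta$ continuous, and that*
$$P\big[(\beta-\bar b/P\bar b^2)^2\big]<4\min_{\mathcal D}\beta/\bar b .$$
*Then, uniformly over fixed points $a$, $Q|w_a-w|=O_p(n^{-1/(2+\gamma)})$ for every $\gamma>0$.*

The proofs are in Appendix C. The hypothesis is not vacuous. If $w$ is the positive eigenfunction of $f\mapsto\int K(\cdot,c)\bar b(c)f(c)\,dQ(c)$ with $Qw=1$, then $\beta=\bar b/P\bar b^2$.

### 3.4 Vanishing Kernel Width

Shrinking the width removes the need for flatness.

**Theorem 5** *Let the centers be all $n$ test points. Let $\sigma=\sigma_n$ satisfy $\sigma_n\to0$ and $n\sigma_n^d/\log n\to\infty$. Then*
$$\sup\{Q|w_a-w|:\ a\text{ is a fixed point}\}\to0\quad\text{in probability.}$$

The proof, in Appendix D, shows that the self-selected penalty vanishes in this regime.

## 4 Illustrative Examples

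In this section, we illustrate the mechanism and show that the error in Theorem 3 can be large.

### 4.1 Three Basis Functions

Take one training point with basis values $(1,1,1)$ and one test point with basis values $(6,5,1)$. The KLIEP solution is $\alpha=(1,0,0)$. Started there with $\varepsilon=3$, the four lines of the iteration give
$$(4,\tfrac52,\tfrac12),\qquad(2,\tfrac12,-\tfrac32),\qquad(2,\tfrac12,0),\qquad(\tfrac45,\tfrac15,0).$$
The vector $h$ is always a positive multiple of $(2,1,-3)$. Hence, from every start and for every constant step size, the iteration converges to $(\frac23,\frac13,0)$.

### 4.2 An Error of Maximal Size

The $L_1(Q)$ distance between two importance functions is at most $2$.

**Proposition 1** *Let $d=1$ and $\zeta>0$. There are $\sigma$ and $P,Q$ satisfying Assumption 1, with $w\propto K(\cdot,1)$ and $Q|w-1|\ge2-\zeta$, for which the following holds. With probability tending to one, every trajectory from the uniform start satisfies $\sup_tQ|w_{a^t}-1|\le\zeta$.*

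Here the importance is a single kernel and the estimator is consistent, yet the iteration returns essentially uniform weights. In the construction, the useful centers form a small but fixed fraction of the test sample.

### 4.3 Dependence on the Dimension

The failure also occurs when both densities are nearly constant.

**Proposition 2** *Let $Q$ be uniform, and let $w\propto K(\cdot,z)$, where $z\in\mathcal D$ is at distance $R>2$ from the center of the cube. For every sufficiently large fixed $\sigma$, with probability tending to one, every trajectory from the uniform start satisfies*
$$\inf_t\|w_{a^t}-w\|_{L_2(Q)}\ge(1-2/R)\,\|w_{a^0}-w\|_{L_2(Q)}.$$

When $z$ is a vertex, the iteration removes at most a fraction $4/\sqrt d$ of its initial error. Both propositions are proved in Appendix E.

## 5 Discussion

In this section, we relate the results to earlier work.

### 5.1 Theory of the Exact Estimator

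Sugiyama et al. (2008) and Nguyen et al. (2010) give convergence rates for exact optimizers of Kullback-Leibler criteria. Banzato et al. (2025) characterize when the log-linear KLIEP estimator exists. Our results do not contradict those theorems, and we know of no earlier analysis of the map (1).

Oberender (2025) asks a related question about a multiplicative likelihood iteration in quantum tomography and finds spurious fixed points. Here the obstruction goes beyond spurious fixed points, since a whole neighborhood of the target is unreachable.

### 5.2 Projected Gradient Ascent

The exact projection of $y$ onto $\Delta$ is $(y-sb)_+$ for a scalar $s$ that can be found by sorting; see Duchi et al. (2008) for the unweighted case. With this projection, the bound in Theorem 4.1 holds for every $\beta\in\Delta$. Our proof of that bound is the usual one (Beck and Teboulle, 2009), and the new point is the identification of $\mathcal B$. Implementations that project exactly, or that use a convex solver, are unaffected by our lower bounds.

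### 5.3 Regret Matching

Regret matching$^+$ (Tammelin, 2014) also clips and normalizes. Zhang et al. (2025) discuss its resemblance to projected gradient methods. It does find approximate stationary points of smooth functions on the simplex (Anagnostides et al., 2025; Dewasurendra and Jayawardhana, 2026).

The essential difference is the baseline subtracted from the gradient. Regret matching uses $\langle a,g(a)\rangle$, whereas (1) uses $\langle u,g(a)\rangle$. This suggests replacing $h(a)$ in (1) by $g(a)-b$. Since $g(a)-b$ is orthogonal to $a$, the denominator then equals $1$ at any fixed point. The fixed points become exactly the maximizers of $J$.

### 5.4 Mixture Models

The optimality condition for $F$ used below is that of Lindsay (1983). The interpolation step in Lemma 2 adapts an idea from finite mixtures (Chen, 1995) and from the recovery of positive measures (de Castro and Gamboa, 2012): near a finitely supported measure, finitely many integrals control a positive measure.

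## 6 Conclusions

We showed that the KLIEP iteration selects its own ridge penalty. With a fixed Gaussian width, this makes it generically inconsistent for the KLIEP target under all step-size rules. Its fixed points are consistent when the true coefficients are flat or the width vanishes slowly enough. To obtain the estimator that the existing theory describes, the feasibility step should be replaced by the exact projection.

Several questions remain. We have not proved that the iteration always converges. Corollary 1 and Theorem 5 concern its fixed points, while Theorems 2, 3 and 4.1 cover trajectories whether or not they converge. We also have not classified every correctly specified problem. Finally, the implicit penalty may reduce variance in small samples, which our asymptotic results do not address.

## A Proofs of Theorem 1 and Lemma 1

### A.1 Proof of Theorem 1

The map $T_\varepsilon$ is continuous on $\Delta$, so Brouwer's theorem gives a fixed point. Write $h=h(a)$.

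If $a$ is fixed, then $(a+\varepsilon h)_+=Za$ with $Z\ge1$. Hence $h=(Z-1)a/\varepsilon$ on the support of $a$, and $h\le0$ elsewhere. This gives (2).

Conversely, assume (2). If $\lambda=0$, then $h\le0$ and $\langle b,h\rangle=0$, so $h=0$. If $\lambda>0$, then
$$h=\lambda(a-\nu),\qquad \nu:=h_-/\lambda\in\Delta,\qquad\langle a,\nu\rangle=0. \tag{6}$$
In both cases $(a+\varepsilon h)_+=(1+\varepsilon\lambda)a$. This proves part 1.

For a fixed point $a$ and any $\beta\in\Delta$,
$$\langle g(a)-\lambda a,\beta-a\rangle=\langle h-\lambda a,\beta-a\rangle=-\langle h_-,\beta\rangle\le0.$$
Part 2 follows by concavity.

Since $\langle g(a),a\rangle=1$, the optimality condition for a maximizer of $J$ is $g(a)\le b$, with equality on the support of $a$. Suppose that a maximizer is also fixed. If $\lambda=0$, then $g(a)=\mu(a)b$ and $\mu(a)=1$. If $\lambda>0$, then $\lambda a=(1-\mu(a))b$ on the support. ∎

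### A.2 Proof of Lemma 1

Let $Z_s\ge1$ be the denominator of (1) at step $s$. Set $\theta_s=(Z_s\cdots Z_{t-1})^{-1}$ and $\theta_t=1$. Then
$$\theta_{s+1}a^{s+1}=\big(\theta_sa^s+\theta_s\varepsilon_sh(a^s)\big)_+ .$$
Iterating from $r$ to $t$ gives (3). As $a^r\ge0$, it follows that $a^t\ge(S_r)_+$ and that
$$\|a^t-\theta_ra^r\|_\infty\le B:=\max_{r\le s<t}\|S_s\|_\infty .$$
Since $k_0\le b\le1$, we have $0\le1-\theta_r=\langle b,a^t-\theta_ra^r\rangle\le B$ and $\|a^r\|_1\le1/k_0$. This gives (4). ∎

## B Proofs of Theorem 2 and Theorem 3

In this appendix, constants depend only on $P,Q,\sigma$. For $G\in\mathcal G$, define
$$g_G(c)=P\frac{K(\cdot,c)}{w_G},\qquad \mu_G=\frac{P(\bar bg_G)}{P\bar b^2},$$
$$H_G(c)=g_G(c)-\mu_G\bar b(c)=Q\Big[K(\cdot,c)\Big(\frac w{w_G}-\mu_G\Big)\Big].$$
Uniformly over $\mathcal G$, both $w_G$ and $\mu_G$ are bounded above and away from zero, and each derivative of $w_G$, $g_G$ and $H_G$ is bounded on $\mathcal D$. Also, $P(\bar bH_G)=0$. The integrands defining $g_G$, $\bar b$ and $\mu_G$ are uniformly Lipschitz, so
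$$\max_\ell|h(a)_\ell-H_{aR_m}(c_\ell)|\le C\delta\qquad(a\in\Delta). \tag{7}$$
The bound (7) holds for any probability measures $P,Q$ on $\mathcal D$, with or without densities.

### B.1 An Error Bound

**Lemma 2** *Under Assumptions 1 and 2, $\psi>0$ almost everywhere, and*
$$\rho(G)+\|H_G\|_\infty\le C\,P[\psi\,(H_G)_+]\qquad(G\in\mathcal G).$$

**Proof** We first show in each of the two cases that $\psi>0$ almost everywhere and
$$\rho(G)+\|H_G\|_{C^1}\le C\|H_G\|_\infty. \tag{8}$$
All function norms are taken on $\mathcal D$.

**Step 1. The misspecified case.** Differentiating $P\log w_G$ at $F$ toward the point masses in $\mathcal M$ gives $g_F\le\bar b$. Since $\int(\bar b-g_F)\,dF=0$, the support of $F$ lies in the zero set of
$$\bar b(c)-g_F(c)=Q[K(\cdot,c)(1-w/w_*)].$$
This function is real analytic, and it is not identically zero by injectivity. Its zero set is therefore null.

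If $H_G=0$, injectivity gives $w=\mu_Gw_G$, contradicting misspecification. By compactness, $\inf_{\mathcal G}\|H_G\|_\infty>0$. The left side of (8) is bounded, so (8) holds.

**Step 2. The finite mixture case.** Let $z_1,\dots,z_k$ be the atoms of $F$. Clearly $\psi>0$ almost everywhere. Put
$$\Gamma=\mu_GG-F,\qquad\|\Gamma\|_*=\sup\Big\{\Big|\int f\,d\Gamma\Big|:\|f\|_{C^2}\le1\Big\}.$$
Then $H_G(c)=-Q[K(\cdot,c)\,w_\Gamma/w_G]$.

Let $f_0(c)=\prod_j|c-z_j|^2$, which is comparable to $\psi$ on $\mathcal D$. Let $f_1,\dots,f_I$ be polynomials forming a basis for interpolating values and gradients at the $z_j$. If $\|f\|_{C^2}\le1$, Taylor's theorem shows that $f$ differs from its interpolant by at most $Cf_0$. Since $\Gamma$ is non-negative away from the $z_j$,
$$\|\Gamma\|_*\le C_0\sum_{i=0}^I\Big|\int f_i\,d\Gamma\Big|. \tag{9}$$

For a polynomial $\pi$, let $f^\pi(c)=Q[\pi K(\cdot,c)]$. We claim that every polynomial lies in the $C^2$-closure of the space of such functions. Suppose that a continuous linear functional $\Lambda$ on $C^2(\mathcal D)$ annihilates every $f^\pi$. Then $x\mapsto\Lambda K(x,\cdot)$ is $Q$-orthogonal to all polynomials, so it vanishes on $\mathcal D$. By injectivity, $\Lambda$ vanishes on smooth functions. The Hahn-Banach theorem gives the claim.

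Choose $\pi_i$ with $\|f_i-f^{\pi_i}\|_{C^2}\le1/(2C_0(I+1))$. Then (9) gives
$$\|\Gamma\|_*\le2C_0\sum_{i=0}^I\Big|\int f^{\pi_i}d\Gamma\Big|.$$
Next, $x_jK(x,c)=(c_j+\sigma^2\partial_{c_j})K(x,c)$, where $j$ indexes coordinates. Hence $\pi(x)K(x,c)=D_\pi K(x,c)$ for a differential operator $D_\pi$ in $c$ with polynomial coefficients. Therefore
$$\int f^\pi d\Gamma=Q[\pi w_\Gamma]=\int Q\Big[\pi K(\cdot,c)\frac{w_\Gamma}{w_G}\Big]dG(c)=-\int D_\pi H_G\,dG .$$
Thus $\|\Gamma\|_*\le C\|H_G\|_{C^N}$ for some $N$ that does not depend on $G$.

On the other hand, $\rho(G)\le C\int f_0\,d\Gamma\le C\|\Gamma\|_*$, and $\|H_G\|_{C^{N+1}}\le C\|w_\Gamma\|_\infty\le C\|\Gamma\|_*$. Combining these bounds,
$$\rho(G)+\|H_G\|_{C^{N+1}}\le C\|H_G\|_{C^N}.$$
The interpolation inequality $\|f\|_{C^N}\le s\|f\|_{C^{N+1}}+C_s\|f\|_\infty$, with $s$ small, now gives (8).

**Step 3. Conclusion.** If $H_G=0$, the lemma follows from (8). Otherwise, (8) places $H_G/\|H_G\|_\infty$ in the set
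$$\{f:\ \|f\|_\infty=1,\ \operatorname{Lip}f\le C,\ P(\bar bf)=0\},$$
which is compact in $C(\mathcal D)$. Each $f$ in this set is positive on a non-empty open set, so $P[\psi f_+]>0$. By compactness, these values have a positive lower bound. Together with (8), this proves the lemma. ∎

### B.2 Proof of Theorem 2

**Step 1. Two estimates.** The functions $\psi(H_G)_+$ are uniformly Lipschitz. Lemma 2 and (7) therefore give
$$\rho(a)+\|h(a)\|_\infty\le C_1\big(\langle\psi,h(a)_+\rangle+\delta\big)\qquad(a\in\Delta). \tag{10}$$
Put $\kappa=1/(1+C_1(d+1))$. Since $\psi\le d$, (10) implies, for $a\in\Delta$ and $v\in\mathbb R^m$,
$$\delta\le\kappa\rho(a)\ \text{ and }\ \|v-h(a)\|_\infty\le\kappa\rho(a)\quad\Longrightarrow\quad\|v\|_\infty\le C_1\langle\psi,v_+\rangle. \tag{11}$$
The conclusion of (11) is preserved when $v$ is multiplied by a positive number.

Next, let $\bar a=\sum_s\omega_sa^s$ be a convex combination of points of $\Delta$ that lie within $\|\cdot\|_1$-distance $\tau$ of a common point. Then $|w_{a^s}-w_{\bar a}|\le2\tau$, and all these functions are at least $k_0$. Expand $1/w_{a^s}$ around $w_{\bar a}$. The linear terms cancel on averaging, and the linear map from $g$ to $h$ is uniformly bounded in $\|\cdot\|_\infty$. Hence
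$$\Big\|\sum_s\omega_sh(a^s)-h(\bar a)\Big\|_\infty\le C_2\tau^2. \tag{12}$$

**Step 2. Backward induction.** Set
$$L=C_1(1+1/k_0),\qquad L'=L(2+dL),\qquad\eta_0=\kappa/(C_2L'^2).$$
Let $\delta/\kappa\le\eta\le\eta_0$, and suppose that $t$ is the *first* time at which $\rho(a^t)\le\eta$. We claim that
$$\|a^r-a^t\|_1\le L\eta\qquad(0\le r\le t). \tag{13}$$
This is trivial for $r=t$. Let $r<t$, and assume it for $r+1,\dots,t$. Then $\rho(a^{r+1})\le(1+dL)\eta$.

First apply Lemma 1 to the single step from $a^r$ to $a^{r+1}$. Its sum $S$ is a positive multiple of $h(a^r)$, and $\rho(a^r)>\eta$. By (11) and (4),
$$\|S\|_\infty\le C_1\langle\psi,S_+\rangle\le C_1\rho(a^{r+1}).$$
By (4) again, $\|a^r-a^{r+1}\|_1\le L(1+dL)\eta$. So all of $a^r,\dots,a^t$ lie within $L'\eta$ of $a^t$.

Now apply Lemma 1 with end point $t$. For $r\le s<t$, the sum $S_s$ is a positive multiple of a convex combination $v$ of $h(a^s),\dots,h(a^{t-1})$. Let $\bar a$ be the same combination of $a^s,\dots,a^{t-1}$. Since $\rho$ is linear, $\rho(\bar a)>\eta$. By (12),
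$$\|v-h(\bar a)\|_\infty\le C_2L'^2\eta^2\le\kappa\eta .$$
Thus (11) applies at $\bar a$. With (4), it gives
$$\|S_s\|_\infty\le C_1\langle\psi,(S_s)_+\rangle\le C_1\rho(a^t)\le C_1\eta .$$
The second inequality of (4) now yields (13) for $r$. This completes the induction, and in particular $\rho(a^0)\le(1+dL)\eta$.

**Step 3. Conclusion.** For an arbitrary $t$, put $\eta=\max(\rho(a^t),\delta/\kappa)$. If $\eta\le\eta_0$, Step 2 gives $\rho(a^0)\le(1+dL)\eta$. Otherwise $\rho(a^0)\le d/k_0\le d\eta/(k_0\eta_0)$. ∎

### B.3 Proof of Theorem 3

**Part 1.** Consider any sequence of data sets with $\delta\to0$. The centers become dense in $\mathcal D$. Moving the mass of $F$ to the nearest centers and rescaling gives $\beta\in\Delta$ with $\beta R_m\to F$. Moreover, on $\Delta$,
$$|J(a)-P\log w_a|+|Qw_a-1|\le C\delta .$$
Every weak limit point of $\hat aR_m$ therefore maximizes $P\log w_G$ over $\mathcal M$, and so equals $F$.

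**Part 2.** Choose $s>0$ with $P(\psi\le s)<1/(4M^2)$. The set $\{\psi\le s\}$ is closed, so $R_m(\psi\le s)\le1/(4M^2)$ when $\delta$ is small. By the Cauchy-Schwarz inequality, $a^0R_m$ gives this set mass at most $1/2$. Its total mass is at least $1$, so $\rho(a^0)\ge s/2$.

Theorem 2 now provides $s',\delta_0>0$ such that $\rho(a^t)\ge s'$ for all $t$ whenever $\delta\le\delta_0$. The set $\{G\in\mathcal G:\rho(G)\ge s'\}$ is compact and excludes $F$. By injectivity, $Q|w_G-w_*|$ is bounded below on it by some $2\eta>0$. This proves (5).

Let $a$ be a limiting fixed point, so that $\rho(a)\ge s'$. For small $\delta$, (10) shows that $h(a)\neq0$, and hence $\lambda>0$. Then (11) gives $\|h(a)\|_\infty\le C_1d\lambda/k_0$. By (2), $\|a\|_\infty\le C_1d/k_0$. Since $\|a\|_1\ge1$, at least $mk_0/(C_1d)$ entries are non-zero. Decrease $\eta$ if necessary.

**Part 3.** Let $F\in\mathcal M$ have finite support, let $P=w_FQ$, and take $M=1/k_0$. The proof of part 2 used only the deterministic condition $\delta\le\delta_0$.

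If $F'\in\mathcal M$ is weakly close to $F$, then $w_{F'}$ is uniformly close to $w_F$. Data drawn from $(w_{F'}Q,Q)$ then satisfy $\delta\le\delta_0$ with probability tending to one, where $\delta$ is still measured from $(P,Q)$. Hence, for $F'$ in an open neighborhood of $F$,
$$Q|w_{a^t}-w_{F'}|\ge2\eta-Q|w_F-w_{F'}|\ge\eta .$$
The union of these neighborhoods over all finitely supported $F$ is open and dense. ∎

## C Proofs of Theorem 4 and Corollary 1

### C.1 Proof of Theorem 4

**Part 1.** Let $y=a+\varepsilon h(a)$, $a'=T_\varepsilon a$, and $k=\langle b,y_-\rangle$. If $k=0$, then $y=a'$. Otherwise $\nu=y_-/k\in\Delta$ has support disjoint from that of $a'$, and $y-a'=k(a'-\nu)$. In both cases $\langle y-a',\beta-a'\rangle\le0$ for $\beta\in\mathcal B$. Equivalently,
$$2\varepsilon\langle g(a),\beta-a'\rangle\le\|a-\beta\|^2-\|a'-\beta\|^2-\|a'-a\|^2.$$
Concavity and smoothness give
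$$J(\beta)-J(a')\le\langle g(a),\beta-a'\rangle+\tfrac L2\|a'-a\|^2 .$$
Hence $2\varepsilon(J(\beta)-J(a'))\le\|a-\beta\|^2-\|a'-\beta\|^2$. Summing along the trajectory proves the bound. For a fixed point, use the constant trajectory and let $t\to\infty$.

**Part 2.** Choose $a,\nu\in\Delta$ with disjoint supports such that $z=a-\nu$ satisfies $\langle z,\beta-a\rangle>0$. Take one training point with basis values $b$, and one test point with basis values $b+\tau z>0$, where $\tau>0$ is small. Then
$$J(a')=\log(1+\tau\langle z,a'\rangle),\qquad h(a')=\frac{\tau z}{1+\tau\langle z,a'\rangle}.$$
By induction, $a^t$ is proportional to $(a^0+s_tz)_+$, where $s_t$ is at least a positive constant times $\sum_{s<t}\varepsilon_s$. Thus $a^t\to z_+=a$. This point satisfies (2), and $J(a)<J(\beta)$.

**Part 3.** For $a,\nu\in\Delta$ we have $\langle u,\beta-a\rangle=0$. Therefore
$$\langle a,\beta-a\rangle=\langle a-u,\beta-a\rangle\le\tfrac14\|\beta-u\|^2,\qquad\langle\nu,\beta\rangle\ge\min_\ell\beta_\ell/b_\ell .$$
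Together with $\langle\nu,a\rangle=0$, these prove sufficiency.

For sharpness, let $b=\mathbf 1$ and let $\beta$ be bounded uniformly in $m$. Concentrate $\nu$ on one coordinate where $\beta$ is smallest. Obtain $a$ from $(\beta+u)/2$ by setting that coordinate to zero and rescaling. Then
$$\langle a-\nu,\beta-a\rangle=\tfrac14\|\beta-u\|^2-\min_\ell\beta_\ell+O(1/m).$$
Two-valued vectors $\beta$ with minimum $1/2$ realize any positive limiting value of $\|\beta-u\|^2$. So the constant $4$ cannot be increased. ∎

### C.2 Proof of Corollary 1

We may assume $0<\gamma<2$. Let $\beta^n=\beta/\langle b,\beta\rangle\in\Delta$. By the law of large numbers and Theorem 4.3, $\beta^n\in\mathcal B$ with probability tending to one. On that event, every fixed point $a$ has $J(a)\ge J(\beta^n)$.

Fix an integer $s>d/2$, and let $\mathcal H$ be the $L_2$-Sobolev space of order $s$ on $\mathcal D$. Point evaluations are uniformly bounded in its dual. An average of $n$ bounded, centered, i.i.d. elements of a Hilbert space has norm $O_p(n^{-1/2})$. Applying this fact, and using $\langle b,\beta\rangle=Q_nw_\beta$, gives
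$$\xi:=\|P_n-P\|_{\mathcal H^*}+\|Q_n-Q\|_{\mathcal H^*}+\|w_{\beta^n}-w\|_{\mathcal H}=O_p(n^{-1/2}).$$

For $a\in\Delta$, put $f=w_a/w$ and $e=\|w_a-w\|_{L_2(Q)}$. Since $Q_nw_a=Qw=1$,
$$J(a)-P_n\log w-(Q-Q_n)w=-P(f-1-\log f)+(P_n-P)\log f+(Q-Q_n)(w_a-w).$$
The functions $w_a$ and $w$ are bounded away from zero, and their derivatives of each order are uniformly bounded. Thus $P(f-1-\log f)\asymp e^2$, and the last two terms are $O(\xi\|w_a-w\|_{\mathcal H})$.

Interpolating between $L_2$ and a Sobolev space of high order gives $\|w_a-w\|_{\mathcal H}\le C_\gamma e^{1-\gamma/2}$. Hence $J(a)\ge J(\beta^n)$ implies
$$e^2\le C(\xi e^{1-\gamma/2}+\xi^2).$$
This yields $e=O_p(n^{-1/(2+\gamma)})$. ∎

## D Proof of Theorem 5

Multiplying all basis functions by the same constant does not change the functions $w_a$ obtained from (2). We may therefore use $k=(2\pi\sigma^2)^{-d/2}K$ in place of $K$. In this appendix, constants do not depend on $n$ or $\sigma$.

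Let $\chi(c)=\int_{\mathcal D}k(x,c)\,dx$. For small $\sigma$ we have $3^{-d}\le\chi\le1$ on $\mathcal D$. Also, $\chi\to1$ uniformly on compact subsets of the interior.

**Step 1. Kernel averages.** Partition $\mathcal D$ into cubes $E$ of side $\tau$, with $\tau/\sigma\to0$ and $n\tau^d/\log n\to\infty$. By the Chernoff bound, on events of probability tending to one, $P_n(E)/P(E)$ and $Q_n(E)/Q(E)$ tend to $1$ uniformly in $E$. We work on these events.

For $x$ and $y$ in the same cube, $|\nabla_y k(y,c)|\le C\sigma^{-d-1}e^{-|x-c|^2/4\sigma^2}$. Hence
$$\sup_c\sum_E\tau^d\operatorname{osc}_Ek(\cdot,c)\le C\tau/\sigma\to0. \tag{14}$$
Consequently, uniformly in $c\in\mathcal D$ and in $f$ from any fixed bounded equicontinuous family,
$$P_n[fk(\cdot,c)]=f(c)p(c)\chi(c)+o(1),\qquad Q_nk(\cdot,c)=q(c)\chi(c)+o(1). \tag{15}$$
In particular, $b$, $u$ and $w_u$ are bounded above and away from zero. Moreover, $\|a\|_1+P_nw_a\le C$ on $\Delta$.

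**Step 2. The penalty vanishes.** Let $a$ be a fixed point and write $\mu=\mu(a)$. Pairing $h(a)$ with $a$ gives
$$1-\mu=\lambda\|a\|^2. \tag{16}$$
By Jensen's inequality,
$$\mu=P_n(w_u/w_a)\ge\frac{\min w_u}{P_nw_a}\ge\frac1C .$$
From (16) and $\|a\|\|b\|\ge1$, we also have $\mu\le1$ and $\lambda\le\|b\|^2\le C$.

Suppose that $\lambda>0$. Let $\beta(x)>0$ solve $1/\beta=\mu q+\lambda\beta$, that is,
$$\beta=\frac2{\mu q+\sqrt{\mu^2q^2+4\lambda}} .$$
Over the possible values of $(\mu,\lambda)$, these functions are equicontinuous and bounded above and away from zero. By (15), $w_\beta=\beta p\chi\,(1+o(1))$ uniformly.

It follows that $g(\beta)(c)=P_n[k(\cdot,c)/w_\beta]$ is bounded. On each compact subset of the interior it equals $1/\beta(c)+o(1)$ uniformly. Indeed, points near the boundary contribute $o(1)$, and elsewhere $\chi\to1$, so (15) applies. Thus
$$r:=g(\beta)-\mu b-\lambda\beta$$
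is bounded and tends to zero on interior compact sets. Since $P_n\to P$ weakly, $\|r\|\to0$.

By (6), $g(a)=\mu b+\lambda(a-\nu)$. Hence
$$0\ge-P_n\frac{(w_a-w_\beta)^2}{w_aw_\beta}=\langle g(a)-g(\beta),a-\beta\rangle=\lambda\|a-\beta\|^2+\lambda\langle\nu,\beta\rangle-\langle r,a-\beta\rangle .$$
Since $\langle\nu,\beta\rangle\ge\min\beta/b\ge1/C$,
$$\lambda\le\|r\|\,\frac{\|a-\beta\|}{\|a-\beta\|^2+1/C}\le\frac{\sqrt C}2\|r\|\to0,$$
uniformly over fixed points.

**Step 3. Convergence at the test points.** Put $f=w_a/w$. Since $g(a)\le\mu b+\lambda a$, (15) and (16) give
$$P_n(w_{1/q}/w_a)=\langle g(a),1/q\rangle\le\langle b,1/q\rangle+\sqrt\lambda\,\|1/q\|\le1+o(1).$$
As $w_{1/q}=w\chi(1+o(1))$, this says that $P_n(\chi/f)\le1+o(1)$.

By (15), $P_n[k(\cdot,c_\ell)/w]=b_\ell+o(1)$ uniformly in $\ell$, so $P_nf=1+o(1)$. Also $P_n\sqrt\chi\to1$. By the Cauchy-Schwarz inequality,
$$\big(P_n|f-\sqrt\chi|\big)^2\le P_nf\cdot P_n\big(f+\chi/f-2\sqrt\chi\big)\to0 .$$
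Therefore $P_n|w_a-w|\to0$.

**Step 4. Convergence under $Q$.** Comparing the measures cube by cube,
$$Q|w_a-w|\le C\,P_n|w_a-w|+C\sum_E\tau^d(\operatorname{osc}_Ew_a+\operatorname{osc}_Ew).$$
The right side tends to zero by Step 3, (14), the bound on $\|a\|_1$, and the continuity of $w$. All estimates are uniform over fixed points. ∎

## E Proofs of Proposition 1 and Proposition 2

### E.1 Proof of Proposition 1

Let $Q_0$ put mass $1-\kappa$ at $0$ and mass $\kappa$ at $\gamma$. Let $\sigma^2=\gamma^{3/2}$, $w_0=K(\cdot,1)/Q_0K(\cdot,1)$, and $P_0=w_0Q_0$. The ratio
$$K(\gamma,c)/K(0,c)=\exp\{(c-\gamma/2)/\sqrt\gamma\}$$
is strictly increasing in $c$. As $\gamma\to0$, it tends to infinity at $c=1$, and to $1$ at $c\in\{0,\gamma\}$.

Let $\mathcal G_0$ consist of the measures in $\mathcal G$ carried by $\{0,\gamma\}$. Choose $\kappa$, and then $\gamma$, so small that $Q_0|w_0-1|>2-\zeta$ and, for every $G\in\mathcal G_0$,
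$$\frac{w_0(\gamma)}{w_G(\gamma)}>\frac{w_0(0)}{w_G(0)},\qquad Q_0\Big|\frac{w_G}{Q_0w_G}-1\Big|<\frac\zeta2. \tag{17}$$

Define $\bar b$, $g_G$, $\mu_G$, $H_G$ and $\delta$ using $(P_0,Q_0)$. The ratio $g_G(c)/\bar b(c)$ is the average of $w_0/w_G$ under weights proportional to $K(\cdot,c)Q_0$. For $G\in\mathcal G_0$, it is therefore strictly increasing in $c$. The number $\mu_G$ is a strict convex combination of its values at $0$ and $\gamma$. Hence $H_G(\gamma)>0$. With $\iota(c)=c$, this gives $P_0(\iota H_G)>0$.

Let $\psi_0=\operatorname{dist}(\cdot,\{0,\gamma\})$. By compactness and (7), there are $s>0$ and $C$ with the following property. Whenever $\delta\le s$, $a\in\Delta$ and $\langle\psi_0,a\rangle\le s$, the second inequality of (17) holds for $G=aR_m$, and
$$\|h(a)\|_\infty\le C\langle\iota,h(a)\rangle .$$
The last inequality is preserved under positive linear combinations.

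Put $B=(1+C)/k_0$ and suppose that $\delta\le s/B$. We show by induction that $\|a^t\|_\infty\le B$. This bound implies $\langle\psi_0,a^t\rangle\le BR_m\psi_0\le B\delta\le s$, and it holds for the uniform start. If it holds before time $t$, Lemma 1 gives
$$\|S_r\|_\infty\le C\langle\iota,S_r\rangle\le C\langle\iota,a^t\rangle\le C/k_0 .$$
Then (3) gives $\|a^t\|_\infty\le B$. So the second inequality of (17) holds along the whole trajectory.

The functions $w_a$ are uniformly bounded and Lipschitz, and $Q_nw_a=1$. Hence, for any $Q$,
$$Q|w_{a^t}-1|\le\zeta/2+O(\delta+W(Q,Q_0)).$$
Finally, choose $Q$ close to $Q_0$ with a positive continuous density. Set $w=K(\cdot,1)/QK(\cdot,1)$ and $P=wQ$. If $Q$ is close enough, then $Q|w-1|\ge2-\zeta$, and data from $(P,Q)$ make $\delta$ as small as required with probability tending to one. ∎

### E.2 Proof of Proposition 2

Move the origin to the center of the cube, and put $\omega=\sigma^{-2}$. For $G\in\mathcal M$ with barycenter $\bar c$,
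$$w_G(x)=1+\omega\big\{x\cdot\bar c-\tfrac12(|x|^2-d/12)\big\}+O(\omega^2). \tag{18}$$
Let $v=z-\bar c$ and $f=w/w_G$, so that $f=1+\omega\,x\cdot v+O(\omega^2)$. Applying (18) to a point mass at $c$ gives
$$\frac{g_G(c)}{\bar b(c)}=Qf+Q\Big[\Big(\frac{K(\cdot,c)}{\bar b(c)}-1\Big)(f-1)\Big]=Qf+\frac{\omega^2}{12}\,c\cdot v+O(\omega^3).$$
Since $\bar b$ and $w$ are $1+O(\omega)$, we have $\mu_G=Qf+O(\omega^3)$. By (7) and $Qw_a=1+O(\delta)$,
$$h(a)_\ell=\frac{\omega^2}{12}\big\{c_\ell\cdot(z-\bar c(a))+o(1)\big\},$$
where $\bar c(a)$ is the barycenter of $aR_m$. Here and below, $o(1)$ tends to zero uniformly over $a$ and over trajectories when first $\delta\to0$ and then $\sigma\to\infty$.

We show by induction that $|\bar c(a^t)|\le7/4$. The uniform start has $\bar c(a^0)=o(1)$. Suppose that the bound holds before time $t$. Each $z-\bar c(a^s)$ then has component at least $1/4$ in the direction of $z$. Hence $S_r(c)=V_r\cdot c+o(1)|V_r|$ for some non-zero vectors $V_r$.

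Let $L=\max_r|V_r|$. By (3), $a^t=N+o(1)L$, where
$$N(c)=\max(\theta_0a^0+V_0\cdot c,\ V_1\cdot c,\dots,V_{t-1}\cdot c,\ 0).$$
The function $N$ is $L$-Lipschitz, because $a^0$ is constant.

Under $Q$, the variable $V\cdot c$ is symmetric, with variance $|V|^2/12$ and kurtosis at most $3$. Hölder's inequality gives $Q(V\cdot c)_+\ge|V|/12$, so $QN\ge L/12$. Integration by parts in coordinate $j$ gives
$$Q(c_jN)=Q\big[\tfrac12(\tfrac14-c_j^2)\,\partial_jN\big],$$
so $|Q(cN)|\le L/8$. The function $N/QN$ is uniformly bounded and Lipschitz, and $W(R_m,Q)=o(1)$. Therefore
$$|\bar c(a^t)|\le\frac{|Q(cN)|}{QN}+o(1)\le\frac32+o(1).$$
This completes the induction.

By (18),
$$\|w_{a^t}-w\|_{L_2(Q)}=\omega\big(|z-\bar c(a^t)|/\sqrt{12}+o(1)\big).$$
Its ratio to the value at $t=0$ is at least $1-7/(4R)-o(1)$, which eventually exceeds $1-2/R$. ∎
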